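\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bsig}{\overline{\sigma}}
\newcommand{\qv}[1]{\langle #1\rangle}
\renewcommand{\top}{\mathsf{T}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Short Proof of the Probabilistic Reachable Tube Bound for Contracting Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the probabilistic reachable tube (PRT) bound on which Ma, Liu, Chou, and Chen base their method for motion planning under signal temporal logic (STL) specifications. The bound concerns It\^o systems with bounded diffusion whose drift contracts in a time-varying, state-independent metric. Its existing proofs use spherically averaged moment generating functions, affine martingales, a separate fixed-time estimate, and trajectories restarted on a time grid. We prove it with one application of It\^o's formula to a quadratic form, the exponential martingale inequality, and a union bound. The argument keeps the original constants and gives a radius that is never larger. It also implies the constant-rate formula used for planning and the chance guarantee for negation-free STL formulas. The printed statement needs two corrections: its grid index must be rounded down, as in its original proof, and its grid step cannot be arbitrarily large. We show that both are necessary, and recover the original radius for every step up to twice the horizon.
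\end{abstract}

\begin{IEEEkeywords}
Stochastic Nonlinear Systems, Contraction Theory, Probabilistic Reachable Tube, Signal Temporal Logic (STL)
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{robot} that tracks a plan in the presence of noise does not follow it exactly. To certify a task written in \emph{Signal Temporal Logic} (STL)~\cite{maler}, one needs to know how far the robot can stray, at all times simultaneously and with high probability. Ma, Liu, Chou, and Chen~\cite{ma} answer this question with a \emph{probabilistic reachable tube} (PRT) around the plan, and then shrink every predicate of the task by the tube. The shrinking step is a monotonicity argument. The substance of their guarantee is the tube radius in~\cite[Theorem~3]{ma}, which is the subject of this paper.

Deviation bounds for contracting systems have been obtained in several ways. It\^o's formula for the squared distance gives mean-square estimates~\cite{pham09}. Comparison with an Ornstein--Uhlenbeck process gives containment probabilities when the noise is constant and isotropic~\cite{pham19}. The line of work leading to~\cite{ma} uses the averaged moment generating function (AMGF), an average of exponentials over the unit sphere. It gives fixed-time bounds~\cite{jafarpour}, with constants sharpened in~\cite{power}, and tubes for constant~\cite{liu25} and time-varying~\cite{liu26} contraction data.

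The proofs of the tube bound that we know of~\cite{ma,liu25,liu26} share one design. They establish a growth estimate for the AMGF, turn it into a maximal inequality through affine martingales, and rescale to handle a nonzero contraction rate. They then restart a noise-free trajectory at each point of a time grid, and join the pieces with a fixed-time bound and the triangle inequality.

In this paper, we show that none of these constructions is needed. We divide the squared tracking error by a deterministic weight, namely the variance of a scalar linear system with the same contraction rate and noise level. The growth of this weight creates a negative drift, which is exactly the term that the exponential martingale inequality requires. Our contributions are as follows.
\begin{itemize}
\item We give a \textbf{short, self-contained proof of a tube bound} under bounded diffusion and contraction toward the plan, for rates of either sign (Theorem~\ref{thm:main}).
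\item We \textbf{recover \cite[Theorem~3]{ma} with its constants} for nonpositive rates (Corollary~\ref{cor:source}). Its grid index is rounded down, as in the proof in~\cite{ma}, and its step is at most twice the horizon. The Appendix shows that the printed statement is false with the index rounded up, and also with an unrestricted step.
\item We deduce the \textbf{constant-rate radius and the STL guarantee} of~\cite{ma} under the same noise and contraction assumptions (Corollaries~\ref{cor:const} and~\ref{cor:stl}).
\end{itemize}

The tools are classical. Combining a Lyapunov function with the exponential martingale inequality is a standard technique~\cite{mao}, and exponentials of quadratic forms serve as barriers in~\cite{steinhardt,wu}. Our weight comes from the normal-mixture martingale of Robbins and Siegmund~\cite{robbins}; see also~\cite{delapena}. A union bound over horizons that all begin at time zero was used for linear scalar equations by Berglund and Gentz~\cite{berglund}. What we add is the observation that these tools yield the nonlinear bound of~\cite{ma} directly, with no loss in the constants.

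Section~\ref{sec:problem} sets up the problem, and Section~\ref{sec:erosion} recalls how a tube certifies an STL formula. Section~\ref{sec:bound} proves the tube bound and can be read directly after Section~\ref{sec:model}. Section~\ref{sec:planning} gives the consequences for planning.

\textit{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|z\|_M^2=z^\top Mz$ for positive definite $M$. The symbol $\preceq$ is the semidefinite order. For sets, $A\ominus B=\{y: y+B\subseteq A\}$. The quadratic variation of a continuous local martingale $L$ is $\qv{L}$. An inequality between stochastic differentials means that, almost surely, the integrated inequality holds on every time interval.

\section{Problem Formulation}\label{sec:problem}

This section fixes the closed-loop model, the specification language, and the notion of a tube.

\subsection{Dynamic Model}\label{sec:model}

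Fix a horizon $T>0$ and a deterministic plan $(x_t,u_t)$ satisfying $\dot x_t=f_t(x_t,u_t)$. Let $K_t$ be a tracking controller with $K_t(x_t)=0$, and let $F_t(y)=f_t(y,u_t+K_t(y))$ be the closed-loop drift. The plan and the executed trajectory obey
\begin{equation}\label{eq:system}
\dot x_t=F_t(x_t),\qquad \dd X_t=F_t(X_t)\,\dd t+g_t(X_t)\,\dd W_t,
\end{equation}
where $X_0=x_0\in\R^n$ and $W$ is a standard Brownian motion in $\R^m$. We assume that \eqref{eq:system} has a continuous solution on $[0,T]$, as it does under the usual Lipschitz and growth conditions. The tracking error is $Z_t=X_t-x_t$.

\begin{assumption}\label{as:noise}
There is $\sigma>0$ such that $g_t(y)g_t(y)^\top\preceq\sigma^2I_n$ for all $t$ and $y$.
\end{assumption}

\subsection{STL Syntax and Semantics}

As in~\cite{ma}, formulas are negation-free and have horizon at most $T$. A predicate $\pi$ is given by sets $\mathcal C_t\subseteq\R^n$. For a path $y$, the set $S_y(\varphi)\subseteq[0,T]$ of times at which $\varphi$ holds is defined by
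\begin{align*}
S_y(\pi)&=\{t: y_t\in\mathcal C_t\},\\
S_y(\varphi_1\wedge\varphi_2)&=S_y(\varphi_1)\cap S_y(\varphi_2),\\
S_y(\varphi_1\vee\varphi_2)&=S_y(\varphi_1)\cup S_y(\varphi_2),\\
S_y(\square_I\varphi)&=\{t: t+I\subseteq S_y(\varphi)\},\\
S_y(\lozenge_I\varphi)&=\{t: (t+I)\cap S_y(\varphi)\neq\emptyset\},\\
S_y(\varphi_1\mathsf U_I\varphi_2)&=\{t: [t,\tau]\subseteq S_y(\varphi_1)\\
&\qquad\text{for some }\tau\in(t+I)\cap S_y(\varphi_2)\},
\end{align*}
where $I\subset[0,\infty)$ is a compact interval. The path \emph{satisfies} $\varphi$ if $0\in S_y(\varphi)$.

\subsection{Probabilistic Reachable Tube Problem}

\begin{definition}[PRT radius]
Given positive definite matrices $M_t$ and $\delta\in(0,1)$, a deterministic function $r_t$ is a $(1-\delta)$ PRT radius if
\[
\mathbb P\big(\|Z_t\|_{M_t}\le r_t\ \text{ for all }t\in[0,T]\big)\ge1-\delta .
\]
\end{definition}

\begin{problem}\label{prob}
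Find an explicit PRT radius for \eqref{eq:system} from the noise level and the contraction rate and metric of $F$.
\end{problem}

\section{Predicate Erosion under STL Constraints}\label{sec:erosion}

For completeness, we first recall why a solution of Problem~\ref{prob} certifies a task. The following result and its argument are those of \cite[Theorems~1 and~2]{ma}, in condensed form.

\begin{proposition}[STL formula erosion]\label{prop:erosion}
Let $r_t$ be a $(1-\delta)$ PRT radius and $E_t=\{z:\|z\|_{M_t}\le r_t\}$. Form $\tilde\varphi$ from $\varphi$ by replacing each predicate set $\mathcal C_t$ with $\mathcal C_t\ominus E_t$. If $x$ satisfies $\tilde\varphi$, then $X$ satisfies $\varphi$ on an event of probability at least $1-\delta$.
\end{proposition}

\begin{proof}
Work on the event that $Z_t\in E_t$ for all $t$. There $x_t\in\mathcal C_t\ominus E_t$ implies $X_t\in\mathcal C_t$, so $S_x(\tilde\pi)\subseteq S_X(\pi)$ for every predicate. Each of the five operations defining $S$ preserves inclusions. By induction, $S_x(\tilde\varphi)\subseteq S_X(\varphi)$.
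\end{proof}

\section{A Short Proof of the PRT Bound}\label{sec:bound}

In this section, we solve Problem~\ref{prob} and then deduce the radius of~\cite{ma}.

\subsection{Contraction Condition}

\begin{assumption}\label{as:contraction}
There are deterministic functions $c_t\in\R$ and $M_t\succ0$ on $[0,T]$, with $c$ integrable and $M$ absolutely continuous, such that for almost every $t$ and all $z\in\R^n$,
\begin{equation}\label{eq:contraction}
2z^\top M_t\big(F_t(x_t+z)-F_t(x_t)\big)+z^\top\dot M_tz\le2c_t\|z\|_{M_t}^2 .
\end{equation}
\end{assumption}

The left side is $\frac{\dd}{\dd t}\|y_t-x_t\|_{M_t}^2$ for the noise-free trajectory $y$ that passes through $x_t+z$ at time $t$. Thus \eqref{eq:contraction} is the contraction condition of \cite[Definition~6]{ma}, required only when one of the two trajectories is the plan. We do not yet assume $c_t<0$.

For $\varepsilon\in(0,1)$, we keep the notation of~\cite{ma}:
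\begin{gather*}
\bsig_t^2=\sigma^2\|M_t\|,\quad \psi_t=\int_0^tc_\tau\,\dd\tau,\quad \Psi_t=\int_0^t\bsig_\tau^2e^{-2\psi_\tau}\,\dd\tau,\\
\varepsilon_1=\frac1{\varepsilon^2}\log\frac1{1-\varepsilon^2},\qquad \varepsilon_2=\frac2{\varepsilon^2}.
\end{gather*}

\subsection{Bound on the Probabilistic Reachable Tube}

Besides It\^o's formula, we need only the exponential martingale inequality~\cite{mao}, whose proof we include.

\begin{lemma}\label{lem:exp}
Let $L$ be a continuous local martingale with $L_0=0$, and let $\eta\in(0,1)$. With probability at least $1-\eta$,
\[
L_t-\tfrac12\qv{L}_t\le\log(1/\eta)\quad\text{for all }t\le T.
\]
\end{lemma}

\begin{proof}
The process $Y=\exp(L-\frac12\qv L)$ satisfies $\dd Y=Y\dd L$ and $Y_0=1$. Let $\tau$ be the first time it reaches $1/\eta$. Stopped at $\tau$, it is a bounded local martingale, hence a martingale. Therefore $1=\mathbb E\,Y_{\min(\tau,T)}\ge\mathbb P(\tau\le T)/\eta$.
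\end{proof}

\begin{thm}[PRT bound]\label{thm:main}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:contraction} hold. Let $\delta,\varepsilon\in(0,1)$ and $\Delta t>0$. Put $N=\lceil T/\Delta t\rceil$ and $t^+=\min\{\lceil t/\Delta t\rceil\Delta t,\,T\}$. Then
\begin{equation}\label{eq:rho}
\rho_{\delta,t}=\sqrt{e^{2\psi_t}\Psi_{t^+}\Big(\varepsilon_1n+\varepsilon_2\log\frac N\delta\Big)}
\end{equation}
is a $(1-\delta)$ PRT radius.
\end{thm}

\begin{proof}
For a constant $a>0$, define
\[
h_t=e^{2\psi_t}(a+\Psi_t),\qquad V_t=\frac{\|Z_t\|_{M_t}^2}{2h_t},
\]
so that $\dot h_t=2c_th_t+\bsig_t^2$. Abbreviate $g_t=g_t(X_t)$, and let
\[
L_t=\int_0^t h_\tau^{-1}Z_\tau^\top M_\tau g_\tau\,\dd W_\tau .
\]
Assumption~\ref{as:noise} gives $\operatorname{tr}(g_t^\top M_tg_t)\le n\bsig_t^2$ and $\|g_t^\top M_tZ_t\|^2\le\bsig_t^2\|Z_t\|_{M_t}^2$. The second bound says that
\begin{equation}\label{eq:qv}
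\tfrac12\,\dd\qv L_t\le\frac{\bsig_t^2}{h_t}V_t\,\dd t .
\end{equation}
By It\^o's formula, the first bound, and \eqref{eq:contraction},
\begin{align*}
\dd V_t&\le\Big(2c_tV_t+\frac{n\bsig_t^2}{2h_t}-\frac{\dot h_t}{h_t}V_t\Big)\dd t+\dd L_t\\
&=\frac{n\bsig_t^2}{2h_t}\,\dd t+\dd L_t-\frac{\bsig_t^2}{h_t}V_t\,\dd t .
\end{align*}
Insert \eqref{eq:qv} and integrate. Since $V_0=0$ and $\bsig_t^2/h_t=\dot\Psi_t/(a+\Psi_t)$, we obtain
\begin{equation}\label{eq:key}
V_t\le\frac n2\log\Big(1+\frac{\Psi_t}a\Big)+L_t-\tfrac12\qv L_t .
\end{equation}

Now fix $s\in(0,T]$ and take $a=(\varepsilon^{-2}-1)\Psi_s>0$. For $t\le s$ we have $h_t\le e^{2\psi_t}\Psi_s/\varepsilon^2$ and $1+\Psi_t/a\le1/(1-\varepsilon^2)$. By \eqref{eq:key} and Lemma~\ref{lem:exp} with $\eta=\delta/N$, outside an event of probability at most $\delta/N$,
\[
\|Z_t\|_{M_t}^2=2h_tV_t\le e^{2\psi_t}\Psi_s\Big(\varepsilon_1n+\varepsilon_2\log\frac N\delta\Big)
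\]
for all $t\le s$. As $t$ ranges over $(0,T]$, the point $t^+\ge t$ takes $N$ values. A union bound over these $N$ choices of $s$, together with $Z_0=0$, completes the proof.
\end{proof}

The radius of~\cite{ma} is an upper bound for \eqref{eq:rho}.

\begin{corollary}[Theorem 3 of~\cite{ma}]\label{cor:source}
In Theorem~\ref{thm:main}, suppose also that $c_t\le0$ and $\Delta t\le2T$. Put $k=\lfloor t/\Delta t\rfloor$ and
\[
\Psi_t^{\Delta t}=\int_{k\Delta t}^{\min\{(k+1)\Delta t,\,T\}}\bsig_\tau^2e^{-2\psi_\tau}\,\dd\tau .
\]
Then
\begin{equation}\label{eq:r}
r_{\delta,t}=\Big(\sqrt{e^{2\psi_t}\Psi_t}+\sqrt{\Psi_t^{\Delta t}}\Big)\sqrt{\varepsilon_1n+\varepsilon_2\log\frac{2T}{\delta\Delta t}}
\end{equation}
satisfies $r_{\delta,t}\ge\rho_{\delta,t}$, and so is a $(1-\delta)$ PRT radius.
\end{corollary}

\begin{proof}
The interval $[t,t^+]$ lies in the range of integration of $\Psi_t^{\Delta t}$, and $\psi_t\le0$. Hence $e^{2\psi_t}\Psi_{t^+}\le e^{2\psi_t}\Psi_t+\Psi_t^{\Delta t}$. Also $N\le2T/\Delta t$, because $\lceil y\rceil\le2y$ for $y\ge\frac12$. Now use $\sqrt{A+B}\le\sqrt A+\sqrt B$.
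\end{proof}

\begin{remark}[The printed statement]
In~\cite{ma} the integral $\Psi_t^{\Delta t}$ is not truncated at $T$, which only enlarges the radius. There are two other differences.

First, the statement in~\cite{ma} has $k=\lceil t/\Delta t\rceil$, while its proof works with $t\in(k\Delta t,(k+1)\Delta t)$. We follow the proof. If $\bsig_te^{-\psi_t}$ is nondecreasing, as it is for a constant metric, the ceiling gives a larger radius and that version follows too. In general it is false (see the Appendix).

Second, the statement allows every $\Delta t>0$, while the proof is written for integer $T/\Delta t$. Corollary~\ref{cor:source} covers all $\Delta t\le2T$. For larger steps $N=1$, and it holds with $2T/\Delta t$ replaced by $1$. Without some such change, \eqref{eq:r} fails for large steps (see the Appendix).
\end{remark}

\begin{remark}[Why the proof is shorter]
The weight $h_t$ is the variance of the solution of $\dd\xi_t=c_t\xi_t\,\dd t+\bsig_t\,\dd B_t$, where $B$ is a scalar Brownian motion and the initial variance is $a$. The term $2c_th_t$ in $\dot h_t$ cancels the contraction rate, so no reduction to rate zero is needed. The term $\bsig_t^2$ pays for the quadratic variation in \eqref{eq:qv}. The constant $\varepsilon_1$ then comes from integrating $\dot\Psi_t/(a+\Psi_t)$, rather than from an estimate on the sphere. Finally, every horizon $[0,s]$ begins where the error is zero, so nothing is restarted or joined. The fixed-time bound that~\cite{ma} imports is the case $N=1$ of Theorem~\ref{thm:main} at $t=T$.
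\end{remark}

\section{Feedback Motion Planning}\label{sec:planning}

The trajectory-independent design in \cite[Section~V-C]{ma} prescribes a constant rate and a bound on the metric. The radius then has a closed form.

\begin{corollary}[Constant rate]\label{cor:const}
In Theorem~\ref{thm:main}, suppose that $c_t\equiv c<0$ and $\bsig_t\le\bsig$ on $[0,T]$. Then
\begin{equation}\label{eq:const}
\bsig\sqrt{\frac{e^{-2c\Delta t}-e^{2ct}}{-2c}}\ \sqrt{\varepsilon_1n+\varepsilon_2\log\frac N\delta}
\end{equation}
is a $(1-\delta)$ PRT radius.
\end{corollary}

\begin{proof}
Since $t^+\le t+\Delta t$, we have $\Psi_{t^+}\le\bsig^2\int_0^{t+\Delta t}e^{-2c\tau}\dd\tau$. Evaluate the integral and substitute in \eqref{eq:rho}.
\end{proof}

Write $A=1-e^{2ct}$ and $B=e^{-2c\Delta t}-1$. Formula \eqref{eq:const} contains $\sqrt{A+B}$ and $N$ where \cite[Remark~4]{ma} has $\sqrt A+\sqrt B$ and $2T/\Delta t$. It therefore implies that formula for $\Delta t\le2T$. This does not follow from \eqref{eq:r}, which on a full grid cell has the larger quantity $e^{-2ck\Delta t}B$ in place of $B$.

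Combining Theorem~\ref{thm:main} with Proposition~\ref{prop:erosion} gives the planning guarantee.

\begin{corollary}[Chance guarantee]\label{cor:stl}
Suppose that Assumptions~\ref{as:noise} and~\ref{as:contraction} hold, and let $\varphi$ be negation-free with horizon at most $T$. If the plan satisfies $\varphi$ eroded with any radius $r_t\ge\rho_{\delta,t}$, then $X$ satisfies $\varphi$ on an event of probability at least $1-\delta$.
\end{corollary}

This is the chance constraint of the planning problem in~\cite{ma}. Whether a given controller satisfies \eqref{eq:contraction}, and whether it respects input limits, must be checked separately.

\section{Conclusion}

For systems with bounded diffusion that contract in a state-independent metric, the tube bound of~\cite{ma}, with its index and step range corrected, follows from the single pathwise inequality \eqref{eq:key}. The exponential martingale inequality and a union bound turn that inequality into a radius no larger than the original one. This radius can be used in the same erosion procedure without further changes.

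\appendix[Necessity of the Two Corrections]

\subsubsection{The index cannot be rounded up}
Take $n=1$, $\sigma=1$, $T=2$, $\Delta t=1$, and
\[
\dd X_t=-X_t\,\dd t+\dd W_t,\qquad X_0=0,\qquad x_t\equiv0 .
\]
For $\theta\in(0,1)$, let $M_t$ be smooth and nonincreasing, equal to $1$ on $[0,\frac12]$ and to $\theta$ on $[1,\infty)$. Since $\dot M_t\le0$, every pair of noise-free trajectories contracts with rate $c_t\equiv-1$. For $0<t\le\frac12$, the choice $k=\lceil t/\Delta t\rceil=1$ gives
\[
e^{2\psi_t}\Psi_t\le t,\qquad \Psi_t^{\Delta t}=\theta\int_1^2e^{2\tau}\dd\tau\le e^4\theta .
\]
With $C^2=\varepsilon_1+\varepsilon_2\log(4/\delta)$, the printed statement would imply
\[
\mathbb P\big(|X_t|\le C(\sqrt t+e^2\sqrt\theta)\ \text{ for all }t\le\tfrac12\big)\ge1-\delta .
\]
Neither $X$ nor $C$ depends on $\theta$. As $\theta\downarrow0$, these events decrease to the event that $|X_t|\le C\sqrt t$ for all $t\le\frac12$. Almost surely $X_t=W_t+O(t)$ as $t\downarrow0$, so the limiting event has probability zero by the law of the iterated logarithm. The printed statement therefore fails for small $\theta$.

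\subsubsection{The step cannot be arbitrary}
At $\Delta t=(2T/\delta)(1-\varepsilon^2)^{-n/2}$, the last square root in \eqref{eq:r} vanishes. The bound would then assert that $X\equiv x$ with probability at least $1-\delta$, which is false for the system above.

\end{document}
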